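# On the limits of empirical Bayes smoothing with Laplace Markov random field priors

Claude

*Autonomous unpublished manuscript*

We study the maximum a posteriori smoother for a Laplace Markov random field prior, that is, total variation denoising and its higher-order versions, when the smoothing parameter maximizes the exact marginal likelihood. The noise is Gaussian and white with known variance, and the prior acts on differences of order $r$ on a lattice of $N$ points in dimension $d<4r$. We prove that the worst-case mean squared error, over a Hölder or total variation ball of order $r$, has exact order $N^{-r/(2r+d)}$, the square root of the classical nonparametric rate. For first-order priors this is $N^{-1/3}$ for signals and $N^{-1/4}$ for images, whereas a deterministic parameter gives $N^{-2/3}$ and $N^{-1/2}$ up to logarithms. The proof rests on two-sided bounds for the marginal likelihood in terms of a Huber functional. For $d=r=1$, the same rule has a nearly parametric rate on each fixed nonconstant step function, but is no faster than $N^{-1/2}$ on a sloping line. In that setting the approximate rule of Sardy and Tseng is inconsistent: it selects an infinite parameter with probability tending to one half.

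Key Words: Empirical Bayes; Lower bound; Marginal likelihood; Maximum a posteriori; Total variation; Trend filtering.

## 1 Introduction

A Markov random field (MRF) prior supplies both a smoother and a way of tuning it. The posterior mode estimates the scene, and the marginal likelihood selects the smoothing parameter. Sardy and Tseng (2004) followed this route with the Laplace prior, whose maximum a posteriori (MAP) estimate is the total variation smoother of Rudin, Osher, and Fatemi (1992). Since the marginal likelihood is a high-dimensional integral, they replaced it by a product of univariate marginals, expecting some loss of efficiency. The resulting rule did well in their simulation except on a piecewise constant signal, a weakness they attributed to the prior. This article asks how much is gained by removing the approximation.

We work under two assumptions:

1. The data are $s=x^*+\varepsilon$ on the lattice $\{1,\dots,n\}^d$, where $N=n^d$, the true scene $x^*$ is deterministic, and $\varepsilon\sim \mathrm N(0,I_N)$. The noise variance is known.

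2. The prior is proportional to $\exp(-\lambda|Bx|_1)$. The rows of $B$ are all forward differences of order $r$ along the coordinate axes that fit in the lattice. They are partitioned into groups $G$, and
$$|v|_1=\sum_G\|v_G\|,\qquad |v|_\infty=\max_G\|v_G\|,$$
where $\|\cdot\|$ is the Euclidean norm. Either each row is a group, which gives the Laplace MRF, or the rows starting at the same pixel form a group, which gives its isotropic version.

The prior is flat on $\ker B$. Let $V=(\ker B)^\perp$, of dimension $p=N-r^d$, and let $P$ be the orthogonal projector on $V$. On $V$ the prior has a probability density $\pi_\lambda(x)=\pi_1(0)\lambda^p e^{-\lambda|Bx|_1}$. With $\varphi$ the standard Gaussian density on $V$, the MAP estimate and the marginal likelihood are
$$\hat x_\lambda=\arg\min_x\ \tfrac12\|s-x\|^2+\lambda|Bx|_1,\qquad m_\lambda(s)=\int_V\varphi(Ps-x)\pi_\lambda(x)\,dx. \tag{1}$$
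We include the limit $\lambda=\infty$, where $\hat x_\infty=(I-P)s$ and $m_\infty(s)=\varphi(Ps)$. The *exact empirical Bayes* (EB) rule $\hat\lambda$ is any measurable maximizer of $m_\lambda(s)$ on $(0,\infty]$. A maximizer exists because $m_\lambda(s)$ is continuous and vanishes as $\lambda\to0$.

The exact rule is now used in practice. Vidal, De Bortoli, Pereyra, and Durmus (2020) compute it by stochastic approximation for total variation priors and insert it in the MAP estimate. The accompanying theory (De Bortoli et al., 2020) concerns convergence of the algorithm. Statistical theory for marginal likelihood selection goes back to Wahba (1985) for Gaussian priors. Rousseau and Szabó (2017) give a general theory, which Agapiou and Savva (2022) apply to Laplace priors with independent wavelet coefficients. These last two papers concern contraction of the posterior distribution, which does not determine the risk of its mode.

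For a suitable deterministic $\lambda$, the mode is minimax up to logarithms (Mammen and van de Geer, 1997; Hütter and Rigollet, 2016; Sadhanala, Wang, Hu, and Tibshirani, 2021). We know of no earlier rate for the mode at $\hat\lambda$.

Two earlier results show that the mode and the bulk of a Laplace posterior can require different parameters. Closest to our mechanism is Lassas and Siltanen (2004). They showed that the univariate total variation prior has a Gaussian limit under mesh refinement, for a deterministic scaling under which the mode degenerates. Castillo, Schmidt-Hieber, and van der Vaart (2015) showed that a parameter suited to the lasso gives a poor posterior distribution. Here the data choose the parameter, and we determine what that choice costs the mode.

Section 2 bounds the marginal likelihood from both sides. Section 3 derives the worst-case risk of the EB smoother. Section 4 treats individual univariate signals, under both the exact and the approximate rule. Section 5 concludes, and the appendices contain the proofs.

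Throughout, $\gamma=d/r<4$ and $N$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend only on $d$, $r$ and, where these appear, a radius $L$ or a fixed function $f$. *With high probability* means with probability at least $1-CN^{-4}$.

## 2 The marginal likelihood revisited

The rule $\hat\lambda$ also maximizes
$$\ell(\lambda)=\log m_\lambda(s)-\log\varphi(P\varepsilon).$$
Two deterministic quantities describe $\ell$. The first is an effective dimension,
$$D_\lambda=N\min(1,\lambda^{-\gamma}).$$
The second uses the Huber function, $H(u)=u^2/2$ for $0\le u\le1$ and $H(u)=u-1/2$ for $u>1$. Writing $B_G$ for the rows in group $G$, set
$$\begin{aligned}
J_\lambda&=\min_g\Big\{\tfrac12\|x^*-g\|^2+\sum_G H(\lambda\|B_Gg\|)\Big\}\\
&=\max_{|w|_\infty\le1}\Big\{\lambda w'Bx^*-\tfrac12\lambda^2\|B'w\|^2-\tfrac12\|w\|^2\Big\}.
\end{aligned}\tag{2}$$
The equality is convex duality, since $H(\|v\|)=\max_{\|w\|\le1}(w'v-\|w\|^2/2)$. The optimizers satisfy $x^*-g=\lambda B'w$. The function $J_\lambda$ increases to $J_\infty=\|Px^*\|^2/2$, and
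$$J_\lambda\le\min\{\lambda|Bx^*|_1,\ \tfrac12\lambda^2\|Bx^*\|^2\},\qquad J_{a\lambda}\le a^2J_\lambda\quad(a\ge1). \tag{3}$$

**Theorem 1** (size of the marginal likelihood): Suppose that $d<4r$ and $|Bx^*|_1\le N$. There is a constant $A\ge1$ such that, with high probability, the following hold simultaneously for all $\lambda\in(0,\infty]$:

(a) $-\ell(\lambda)\ge cD_\lambda-C\log N$;

(b) $-\ell(\lambda)\ge J_{\lambda/A}-C(1+J_{\lambda/A})^{1/2}\log N$;

(c) if $\lambda\ge1$, then $-\ell(\lambda)\le J_{A\lambda}+CD_\lambda+\delta(J_{A\lambda}+D_\lambda)$, where
$$\delta(t)=C\{(1+t)^{1/2}+(Nt)^{1/4}\,1(d\ge2r)\}\log N.$$

Proof: See Appendix B.

Note: The coefficient of $J$ is exactly one in both (b) and (c). When two values of $\lambda$ are compared, the part of the scene that neither can fit therefore cancels. This is needed for the upper bound over the total variation ball below.

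> Example: Take $d=r=1$, so that $D_\lambda=N/\lambda$ for $\lambda\ge1$. For the line $x_i^*=i/N$, (3) gives $J_\lambda\le\lambda^2/(2N)$, which balances $D_\lambda$ at $\lambda\asymp N^{2/3}$. For a unit step, $J_\lambda\le\lambda$, which balances it at $\lambda\asymp N^{1/2}$.

## 3 A square root law for the risk

Fix $L>0$ and consider the Hölder ball and the total variation ball
$$\mathcal H=\{x:|Bx|_\infty\le Ln^{-r}\}\ \subset\ \mathcal T=\{x:|Bx|_1\le dLNn^{-r}\}.$$
Write
$$\rho_N=N^{-2r/(2r+d)},\qquad \lambda_N=n^r\sqrt{\rho_N},\qquad \mathrm{MSE}(x^*)=N^{-1}\mathrm E\|\hat x_{\hat\lambda}-x^*\|^2 .$$
Here $\rho_N$ is the classical minimax rate for $r$ bounded derivatives in $d$ variables (Stone, 1982).

**Theorem 2** (square root law): Suppose that $d<4r$.

(a) For every $x^*\in\mathcal H$, with high probability $\hat\lambda\ge c\lambda_N$.

(b) There is a scene $x^*\in\mathcal H$, depending on $N$, such that $N^{-1}\|x^*\|^2\ge c\sqrt{\rho_N}$ and, with high probability, $N^{-1}\|\hat x_{\hat\lambda}\|^2\le C\rho_N\log^2N$.

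(c) The worst-case risks satisfy
$$c\sqrt{\rho_N}\ \le\ \sup_{x^*\in\mathcal H}\mathrm{MSE}(x^*)\ \le\ \sup_{x^*\in\mathcal T}\mathrm{MSE}(x^*)\ \le\ C\sqrt{\rho_N}.$$

Proof: See Appendix C.

Note: The proofs of (a), (b) and the lower bound in (c) use only that $\ell(\hat\lambda)\ge\ell(\lambda_N)-CN\rho_N$. They therefore cover approximate maximizers. They also survive multiplying $\hat\lambda$ by any fixed positive constant.

Informally, the square root arises as follows. For a smooth scene, $u=\lambda\|B_Gx^*\|$ is small. The marginal likelihood charges $H(u)\asymp u^2$ per pixel, so it tolerates $u^2\asymp\rho_N$. The MAP criterion charges $u$ per pixel, and accepts a squared error of that size in order to flatten the scene.

Table 1 compares Theorem 2 with the rates known for a deterministic parameter.

Table 1: Worst-case mean squared error over $\mathcal T$ for the Laplace MRF. The third column holds up to logarithmic factors (Sadhanala et al., 2021). The fourth is an exact order.

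| $d$ | $r$ | Best deterministic $\lambda$ | Exact EB |
|---|---|---|---|
| 1 | 1 | $N^{-2/3}$ | $N^{-1/3}$ |
| 2 | 1 | $N^{-1/2}$ | $N^{-1/4}$ |
| 3 | 1 | $N^{-1/3}$ | $N^{-1/5}$ |
| 1 | 2 | $N^{-4/5}$ | $N^{-2/5}$ |
| 2 | 2 | $N^{-2/3}$ | $N^{-1/3}$ |

> Example of Section 2 (cont.): On every Lipschitz signal, $\hat\lambda\ge cN^{2/3}$ with high probability. This exceeds by a power of $N$ the universal parameter $\{N\log(\log N)/2\}^{1/2}$, which Sardy and Tseng (2004) already found to oversmooth. The scene in (b) makes of the order of $N^{1/6}$ oscillations with amplitude of order $N^{-1/6}$, and the smoother erases them.

## 4 Selection for individual signals

In this section $d=r=1$.

### 4.1 The exact rule

The extremal scene of Theorem 2 changes with $N$. A polynomial loss also occurs for fixed smooth signals, while fixed step functions are estimated well.

**Theorem 3** (steps and slopes): Let $x_i^*=f(i/N)$ for a fixed function $f$ on $[0,1]$.

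(a) Suppose $f$ is nonconstant and takes constant values on finitely many intervals of positive length that partition $[0,1]$. Then, with high probability,
$$cN^{1/2}\le\hat\lambda\le CN^{1/2}\quad\text{and}\quad N^{-1}\|\hat x_{\hat\lambda}-x^*\|^2\le CN^{-1}\log^2N .$$

(b) Suppose $f$ is continuously differentiable and $f'(0)\ne0$. Then, with high probability,
$$N^{-1}\|\hat x_{\hat\lambda}-x^*\|^2\ge cN^{-1/2}.$$

Proof: See Appendix D.

It is known that a deterministic parameter near $N^{1/2}$ gives a nearly parametric rate for step functions (Lin, Sharpnack, Rinaldo, and Tibshirani, 2017; Guntuboyina, Lieu, Chatterjee, and Sen, 2020). The new point in (a) is that the marginal likelihood finds this order. At the level of rates, therefore, the Laplace prior does not prevent good EB selection for piecewise constant signals.

### 4.2 The approximate rule

Let $y=Bs$. Let $g(\cdot\,;\theta)$ be the density of the sum of an $\mathrm N(0,2)$ variable and an independent Laplace variable with rate $\lambda=\theta^{-1/2}$. The value $\theta=0$ corresponds to $\lambda=\infty$. The rule of Sardy and Tseng (2004), with the true variance in place of their estimate, is
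$$\tilde\lambda=\tilde\theta^{-1/2},\qquad \tilde\theta\in\arg\max_{\theta\ge0}\ \sum_{j=1}^{N-1}\log g(y_j;\theta). \tag{4}$$

**Proposition 1**: Suppose that $|Bx^*|_1$ stays bounded as $N\to\infty$. Then $\mathrm P(\tilde\lambda=\infty)\to1/2$, and $\sqrt N/\tilde\lambda^2$ converges in distribution to $\sqrt3\max(Z,0)$, where $Z$ is standard Gaussian. In particular, if $x_i^*=f(i/N)$ with $f$ of bounded variation, then
$$\liminf_{N\to\infty}N^{-1}\mathrm E\|\hat x_{\tilde\lambda}-x^*\|^2\ge\frac12\int_0^1\Big(f-\int_0^1f\Big)^2 .$$

Proof: See Appendix D.

The limit is of the boundary type studied by Chernoff (1954), and it does not depend on the signal. This is an asymptotic statement. The effect is hidden as long as $\|Bx^*\|^2$ is large compared with $\sqrt N$, as it is for large jumps at moderate sample sizes.

## 5 Conclusions

For Gaussian denoising with known variance and $d<4r$, exact maximization of the marginal likelihood gives a consistent Laplace MAP smoother. Its worst-case rate is only the square root of the classical one, so better integration or optimization cannot make the rule minimax. In one dimension with first-order differences, the rule is well suited to steps and poorly suited to slopes.

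We have not treated $d\ge4r$, an estimated noise variance, Poisson responses or blurred observations. Our constants are not explicit, and the theorems do not say at what sample size the loss becomes visible.

## A Properties of the Laplace prior

Let $0<\mu_1\le\dots\le\mu_p$ be the eigenvalues of $B'B$ on $V$, with orthonormal eigenvectors $v_j$. Let $\Pi_k$ be the projector on the span of $v_1,\dots,v_k$, and let $B^+$ be the Moore–Penrose inverse. There are at most $dN$ groups, with sizes $q_G\le d$. We write KL for Kullback–Leibler divergence. We use the fact that marginals and convolutions of log-concave densities are log-concave (Prékopa, 1973).

**Lemma 1**: $\mu_j\asymp(j/N)^{2/\gamma}$ for $1\le j\le p$.

Proof: First let $d=1$. Then $BB'$ is a principal submatrix of order $n-r$ of a circulant matrix with ordered eigenvalues $\nu_j=\{2\sin(\pi\lfloor j/2\rfloor/n)\}^{2r}$. Interlacing gives $\nu_j\le\mu_j\le\nu_{j+r}$. Also $\mu_1\ge(2/n)^{2r}$, because $B$ is a product of $r$ first-difference matrices, each of full row rank with singular values at least $2\sin(\pi/2n)$. Hence $\mu_j\asymp(j/n)^{2r}$.

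For general $d$, $B'B$ is a Kronecker sum. Its eigenvalues are of order $\{\max_\alpha (j_\alpha)_+/n\}^{2r}$, indexed by $j\in\{1-r,\dots,n-r\}^d$. Exactly $(k+r)^d-r^d\asymp k^d$ indices have $1\le\max_\alpha j_\alpha\le k$. $\square$

The next lemma starts from the Gaussian scale mixture representation of the Laplace law (Andrews and Mallows, 1974). For $d>1$ the differences satisfy linear constraints, which make the scales dependent.

**Lemma 2**: A draw $X$ from $\pi_\lambda$ is a mixture of laws $\mathrm N(0,R_\tau)$ with
$$R_\tau\preceq\bar R_\tau=\lambda^{-2}B^+TB^{+\prime}.$$
Here $T$ is diagonal, with positive random entries $\tau_e$ satisfying $\mathrm E\tau_e^2\le C$. Moreover,
$$\mathrm E\exp(\lambda w'BX)\le\exp\{(d+1)\|w\|^2\}\qquad\text{if }|w|_\infty\le\tfrac12. \tag{5}$$

Proof: By scaling, take $\lambda=1$. Let the $\tau_G$ be independent $\chi^2_{q_G+1}$ variables, and let $T$ carry $\tau_G$ on the rows of $G$. If $U\mid\tau\sim\mathrm N(0,T)$, then $U$ has density proportional to $e^{-|u|_1}$. The density of $BX$ is its normalized restriction to $W=\mathrm{range}(B)$.

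On $W$, the $\mathrm N(0,T)$ density equals $\zeta(\tau)$ times the conditional Gaussian density given $U\in W$. The conditional covariance is at most $T$. The factor $\zeta(\tau)$ is proportional to $\det(Q'TQ)^{-1/2}$, where the columns of $Q$ are an orthonormal basis of $W^\perp$; it equals one if $W^\perp=\{0\}$. Thus $BX$ is a Gaussian mixture whose mixing law is the product $\chi^2$ law reweighted by $\zeta$. This weight is integrable because $\int_We^{-|u|_1}du<\infty$.

For independent variables, a nondecreasing function and a nonincreasing function have nonpositive covariance (Harris, 1960). Since $\zeta$ is nonincreasing in each $\tau_G$, reweighting cannot increase the mean of a nonnegative nondecreasing function. Applying this to $\tau_G^2$ gives the moment bound. Applying it to $\exp(w'Tw/2)$ bounds the left side of (5) by $\prod_G(1-\|w_G\|^2)^{-(q_G+1)/2}$, which proves (5). $\square$

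For $\lambda\ge1$, Lemmas 1 and 2 give
$$\mathrm E\,v_j'\bar R_\tau v_j\le C(\lambda^2\mu_j)^{-1}\le C(D_\lambda/j)^{2/\gamma}. \tag{6}$$

For $z\in V$, let $X^z$ be a draw from the posterior density proportional to $\varphi(z-x)\pi_\lambda(x)$.

**Lemma 3**: Let $X\sim\pi_\lambda$ with $\lambda>0$, or let $X$ be $X^0$ or $X^{P\varepsilon}$ with $\lambda\ge1$. There is a constant $A_0\ge1$ such that, for every deterministic $g$,
$$\lambda\,\mathrm E\{|B(X+g)|_1-|BX|_1\}\le A_0\sum_GH(\lambda\|B_Gg\|).$$
In the last case the expectation includes $\varepsilon$.

Proof: Fix a group of size $q$. We first show that $U=B_GX$ has density at most $C\lambda^q$.

Consider the density on $\mathbb R^N$ proportional to $\exp(-\beta\|x-z\|^2/2-\lambda|Bx|_1)$, where $0<\beta\le\lambda^2$. The last pixel of each row of $G$ has coefficient one and occurs in no other row of $G$. Condition on all pixels except these $q$, whose values we call $y$. Then $B_Gx$ is a translate of $y$.

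The conditional negative log density of $y$ is a quadratic with Hessian $\beta I$ plus a convex $C\lambda$-Lipschitz function. At its minimizer, the quadratic has gradient of norm at most $C\lambda$. The negative log density therefore exceeds its minimum by at most $C$ on a ball of radius $1/\lambda$, so the density is at most $C\lambda^q$. This bound survives mixing. Taking $\beta=1$ covers the posteriors, and letting $\beta\to0$ with $z=0$ covers the prior.

In all three cases $U$ is symmetric. With $b=B_Gg$,
$$\mathrm E(\|U+b\|-\|U\|)=\tfrac12\mathrm E(\|U+b\|+\|U-b\|-2\|U\|)\le\|b\|.$$
For $q=1$ this expectation equals $\mathrm E(|b|-|U|)_+\le C\lambda b^2$. For $q\ge2$ it is at most $\frac12\|b\|^2\mathrm E\|U\|^{-1}\le C\lambda\|b\|^2$, by the density bound. Multiply by $\lambda$, use $\min(u,u^2)\le2H(u)$, and sum over the groups. $\square$

**Lemma 4**: If $X\sim\pi_\lambda$ and $1\le k\le p$, the density $f_k$ of $Y=\Pi_kX$ is at most $(C\lambda^2\mu_k)^{k/2}$.

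Proof: Let $g$ be in the range of $\Pi_k$. The left side in Lemma 3 is the KL divergence of the law of $X+g$ from that of $X$. Projection does not increase KL divergence, so
$$\mathrm E\log f_k(Y)-\mathrm E\log f_k(Y+g)\le\tfrac12A_0\lambda^2\mu_k\|g\|^2 .$$
Average over an independent $g\sim\mathrm N\{0,(\lambda^2\mu_k)^{-1}I_k\}$. The density of $Y+g$ is then at most $(\lambda^2\mu_k/2\pi)^{k/2}$, and so is $\mathrm Ef_k(Y+g)$. By Jensen's inequality,
$$\mathrm E\log f_k(Y)\le(k/2)\log(C\lambda^2\mu_k).$$

It remains to compare the entropy with the maximal density, a standard step for log-concave laws (Bobkov and Madiman, 2011). Since $f_k$ is even and log-concave, its maximum is $f_k(0)$, and
$$2^k=\int f_k(y/2)\,dy\ge f_k(0)^{1/2}\int f_k^{1/2}\ge f_k(0)^{1/2}\exp\{-\tfrac12\mathrm E\log f_k(Y)\}.\qquad\square$$

## B Proof of Theorem 1

Neither $\ell$ nor $J$ changes when $x^*$, $\varepsilon$ and $s$ are projected on $V$, so in this appendix they lie in $V$. We first fix a finite $\lambda$ and prove each bound with failure probability at most $CN^{-6}$.

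**Bound (a).** Let $k=\lfloor c_1D_\lambda\rfloor$ for a small constant $c_1\le1/2$. The quantity $\mathrm Ee^{\ell(\lambda)/2}$ is the Hellinger affinity between $\mathrm N(x^*,I)$ and $m_\lambda$. It is at most one, and it does not decrease under the projection $\Pi_k$. The square root of the $k$-variate standard Gaussian density has integral $(8\pi)^{k/4}$. Hence, for $k\ge1$, Lemmas 4 and 1 give
$$\mathrm Ee^{\ell(\lambda)/2}\le(C\lambda^2\mu_k)^{k/4}\le(Cc_1^{2/\gamma})^{k/4}\le e^{-k}.$$
By Markov's inequality, outside an event of probability $N^{-6}$,
$$-\ell(\lambda)\ge2\lfloor c_1D_\lambda\rfloor-12\log N. \tag{7}$$

**Bound (b).** Let $t=1/(d+1)$, let $w$ attain the maximum in (2) for $J_{t\lambda}$, and set $u=t\lambda B'w$. The relation between the optimizers gives $\|u\|^2\le2J_{t\lambda}$. By (5),
$$\mathrm Ee^{\ell(\lambda)+u's}=\int_V e^{u'y}m_\lambda(y)\,dy\le\exp(\tfrac12\|u\|^2+\tfrac12\|w\|^2).$$
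By (2), this says that $\mathrm E\exp\{\ell(\lambda)+u'\varepsilon+J_{t\lambda}\}\le1$. Outside an event of probability $2N^{-6}$, Markov's inequality and the Gaussian tail bound give
$$-\ell(\lambda)\ge J_{t\lambda}-\sqrt{24J_{t\lambda}\log N}-6\log N\ge\big(\sqrt{J_{t\lambda}}-\sqrt{6\log N}\big)_+^2-12\log N. \tag{8}$$

**Bound (c).** Let $\lambda\ge1$, let $g\in V$ attain $J_{A_0\lambda}$, and set $h=x^*-g$. By convexity, $A_0H(u)\le H(A_0u)$. For $z\in V$ write $b=s-g-z$. Translating the integration variable in (1) by $g$ and applying Jensen's inequality gives
$$\begin{aligned}
\log m_\lambda(s)\ge{}&\log m_\lambda(z)-b'(z-\mathrm E_zX^z)-\tfrac12\|b\|^2\\
&-\lambda\,\mathrm E_z\{|B(X^z+g)|_1-|BX^z|_1\},
\end{aligned}\tag{9}$$
where $\mathrm E_z$ integrates over $X^z$ only. We choose $z$ according to the dimension.

*Case $d<2r$.* Take $z=0$. By symmetry and Lemma 3, with $X\sim\pi_\lambda$,
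$$-\ell(\lambda)\le J_{A_0\lambda}+\varepsilon'h-\log\mathrm Ee^{-\|X\|^2/2}.$$
By Lemma 2, the inequalities of Jensen and Hadamard, and (6), the last term is at most
$$\tfrac12\mathrm E\log\det(I+\bar R_\tau)\le\tfrac12D_\lambda\int_0^\infty\log(1+Ct^{-2/\gamma})\,dt\le CD_\lambda .$$
The integral converges because $\gamma<2$. Since $\|h\|^2\le2J_{A_0\lambda}$, the Gaussian tail bound yields, outside an event of probability $N^{-6}$,
$$-\ell(\lambda)\le J_{A_0\lambda}+CD_\lambda+\delta(J_{A_0\lambda}+D_\lambda). \tag{10}$$

*Case $2r\le d<4r$.* Take $z=\varepsilon$, so that $b=h$. Taking expectations in (9), and using symmetry and Lemma 3,
$$\kappa:=-\mathrm E\ell(\lambda)\le J_{A_0\lambda}+\mathrm{KL}(\varphi\,\|\,m_\lambda).$$
By convexity, the divergence is at most $\frac12\mathrm E\operatorname{tr}\psi(R_\tau)$, where $\psi(a)=\log(1+a)-a/(1+a)$. The function $\psi$ is increasing and is bounded by both $\log(1+a)$ and $a^2/2$.

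Let $k=\min(p,\lfloor D_\lambda\rfloor)$, $\Pi=\Pi_k$ and $\Pi^\perp=P-\Pi$. Since $R_\tau\preceq2\Pi\bar R_\tau\Pi+2\Pi^\perp\bar R_\tau\Pi^\perp$,
$$\operatorname{tr}\psi(R_\tau)\le\log\det(I+2\Pi\bar R_\tau\Pi)+2\|\Pi^\perp\bar R_\tau\Pi^\perp\|_F^2 .$$
As before, the first term has mean at most $D_\lambda\int_0^1\log(1+Ct^{-2/\gamma})\,dt\le CD_\lambda$. For the second, put $S=B^{+\prime}\Pi^\perp B^+$. Then
$$\begin{aligned}
\mathrm E\|\Pi^\perp\bar R_\tau\Pi^\perp\|_F^2&=\lambda^{-4}\sum_{e,e'}\mathrm E(\tau_e\tau_{e'})S_{ee'}^2\le C\sum_{k<j\le p}(\lambda^2\mu_j)^{-2}\\
&\le C\sum_{j>D_\lambda}(D_\lambda/j)^{4/\gamma}\le CD_\lambda ,
\end{aligned}$$
where the last step uses $\gamma<4$. Thus $\kappa\le J_{A_0\lambda}+CD_\lambda$.

To obtain concentration, regard $\ell$ as a function of $\varepsilon$. Its Hessian is the posterior covariance, so $\nabla^2\ell\succeq0$. Since $m_\lambda$ is log-concave, also $\nabla^2\ell\preceq I$. Put
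$$\bar b=\mathrm E\nabla\ell,\qquad \eta=\mathrm E\operatorname{tr}\nabla^2\ell=\mathrm E\,\varepsilon'\nabla\ell .$$
Because $\mathrm Ee^\ell=1$, every law $Q$ on $V$ satisfies $\int\ell\,dQ\le\mathrm{KL}(Q\,\|\,\varphi)$. Apply this to the law of $(1+t)\varepsilon+\bar b$ with $t\ge0$, and bound $\ell$ below by its tangent at $\varepsilon$. The result is
$$-\kappa+t\eta+\|\bar b\|^2\le pt^2+\tfrac12\|\bar b\|^2 .$$
The choice $t=\eta/(2p)$ gives $\|\bar b\|^2/2+\eta^2/(4p)\le\kappa$. Now apply the Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathrm E\|\nabla F\|^2$, to each coordinate of $\nabla\ell$:
$$\mathrm E\|\nabla\ell\|^2\le\|\bar b\|^2+\mathrm E\|\nabla^2\ell\|_F^2\le\|\bar b\|^2+\eta\le2\kappa+2\sqrt{p\kappa}.$$

We finish with the lower tail bound for convex functions (Bobkov and Götze, 1999), whose short derivation we recall. By Talagrand (1996), any $\tilde\varepsilon\sim Q$ can be coupled with $\varepsilon$ so that $\mathrm E\|\varepsilon-\tilde\varepsilon\|^2\le2\,\mathrm{KL}(Q\,\|\,\varphi)$. Let $Q$ be the Gaussian law conditioned on $\{\ell\le-\kappa-t\}$, and let $\alpha>0$ be the probability of that event. Convexity gives
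$$t\le\mathrm E\,\nabla\ell(\varepsilon)'(\varepsilon-\tilde\varepsilon)\le\{2\,\mathrm E\|\nabla\ell\|^2\log(1/\alpha)\}^{1/2}.$$
Hence $-\ell(\lambda)\le\kappa+\{24(\kappa+\sqrt{p\kappa})\log N\}^{1/2}$ outside an event of probability $N^{-6}$. This again gives (10).

**Uniformity in $\lambda$.** Let $\Lambda=N^{2r+2}$. Cover $[1/N,\Lambda]$ by a geometric grid of ratio $1+1/N$, which has $O(N\log N)$ points. With high probability, $\|\varepsilon\|^2\le2N$, (7) and (8) hold at every grid point, and (10) holds at every grid point not less than one.

If $\lambda\le\lambda'\le(1+1/N)\lambda$, then $\pi_{\lambda'}\le e\,\pi_\lambda$, so $\ell(\lambda')\le\ell(\lambda)+1$. Use the grid point below $\lambda$ for (a) and (b), and the one above for (c). The final bounds in (8) and (10) are nondecreasing in $J$. The theorem therefore holds on $[1/N,\Lambda]$ with $A=2\max(A_0,d+1)$.

For $\lambda\le1/N$, Lemma 4 with $k=p$ gives $\ell(\lambda)\le p\log(C/N)+N\le-N$. Also $J_\lambda\le1$ by (3), so (a) and (b) hold.

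For $\lambda\ge\Lambda$, we have $D_\lambda\le1$. Lemma 1 gives $\mu_1^{-1/2}\le CN^r$, so $\|B^{+\prime}x^*\|$ and $\|B^{+\prime}s\|$ are at most $CN^{2r+1}\le\Lambda/2$. Taking $w=B^{+\prime}x^*/\lambda$ in (2) shows that $J_\lambda\ge J_\infty-1$. Next, with $X\sim\pi_\lambda$ and $s$ fixed,
$$e^{\ell(\lambda)-\ell(\infty)}=\mathrm E\exp(s'X-\tfrac12\|X\|^2).$$
This is at most $C$ by (5). It is at least $\exp(-\mathrm E\|X\|^2/2)\ge c$ by Jensen's inequality and (6). Finally, $-\ell(\infty)=J_\infty+\varepsilon'x^*$, and with high probability $|\varepsilon'x^*|\le\sqrt{24J_\infty\log N}$. Thus (8) and (10) hold, up to additive constants, with $J_\infty$ in place of $J$. This gives (a), (b) and (c) on $[\Lambda,\infty]$. $\square$

## C Proof of Theorem 2

We use the dual description of the MAP estimate (Sardy and Tseng, 2004, Section 4), which holds equally for groups:
$$\hat x_\lambda=s-B'\hat w,\qquad \hat w\in\arg\min_{|w|_\infty\le\lambda}\|s-B'w\|. \tag{11}$$
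The following lemma uses the spectral splitting of the noise found in Wang, Sharpnack, Smola, and Tibshirani (2016).

**Lemma 5**: With high probability, for every $\lambda\in(0,\infty]$ one can write $\varepsilon=z+B'w$ with $|w|_\infty\le\lambda/2$ and $\|z\|^2\le C(1+D_\lambda)\log^2N$. On the same event, for every finite $\lambda$ and every $g$,
$$\|\hat x_\lambda-x^*\|^2\le C\{(1+D_\lambda)\log^2N+\|x^*-g\|^2+\lambda|Bg|_1\}. \tag{12}$$

Proof: For $0\le k\le p$ let $z_k=(I-P+\Pi_k)\varepsilon$ and $w_k=B^{+\prime}(\varepsilon-z_k)$. Then $\varepsilon=z_k+B'w_k$ and $w_p=0$. For $k<p$, each coordinate of $w_k$ has variance at most $1/\mu_{k+1}$. By a union bound, with high probability
$$\|z_k\|^2\le C(k+\log N)\quad(k\le p),\qquad |w_k|_\infty^2\le C_1\log N/\mu_{k+1}\quad(k<p).$$
Let $k$ be the number of eigenvalues $\mu_j\le4C_1\lambda^{-2}\log N$. By Lemma 1 and $\gamma<4$, $k\le CD_\lambda\log^2N$. This gives the decomposition.

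The optimality condition in (1) implies
$$(\hat x_\lambda-x^*)'(\hat x_\lambda-g)\le\varepsilon'(\hat x_\lambda-g)+\lambda|Bg|_1-\lambda|B\hat x_\lambda|_1\le z'(\hat x_\lambda-g)+\tfrac32\lambda|Bg|_1 .$$
Hence $\|\hat x_\lambda-g\|^2\le\|z+x^*-g\|^2+3\lambda|Bg|_1$, and (12) follows. $\square$

Set $K=N\rho_N=N^{d/(2r+d)}$, so that $D_{\lambda_N}=K$ and $\delta(CK)=o(K)$. We work on the events of Theorem 1 and Lemma 5.

**Part (a).** For $x^*\in\mathcal H$, (3) gives $J_{A\lambda_N}\le C\lambda_N^2Nn^{-2r}=CK$. Theorem 1(c) then gives $-\ell(\hat\lambda)\le-\ell(\lambda_N)\le CK$. By Theorem 1(a), $D_{\hat\lambda}\le CK$. Since $K=o(N)$, it follows that $\hat\lambda\ge c_0\lambda_N$, with $c_0$ uniform over $\mathcal H$.

**Part (b).** Fix a smooth function $\omega\not\equiv0$ of period one that vanishes within $1/4$ of the integers and satisfies $|\omega|\le1$ and $|\omega^{(2r)}|\le1$. Put
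$$a=c_0\lambda_N/2,\qquad M=\lfloor(Ln^r/a)^{1/(2r)}\rfloor,\qquad W(t)=a\,\omega(Mt/n).$$
Then $M\to\infty$ and $M/n\to0$. Let $w^*$ equal $W(i_1)$ on the row that starts at pixel $i$ in the first direction, and zero on the rows in the other directions. Define $x^*=B'w^*$.

For large $n$, $W$ vanishes within distance $r$ of $0$ and of $n$, so there are no boundary terms. With $\Delta$ the forward difference,
$$x_i^*=(-1)^r(\Delta^rW)(i_1-r).$$
Consequently $|Bx^*|_\infty\le\sup|W^{(2r)}|\le a(M/n)^{2r}\le Ln^{-r}$, and $x^*\in\mathcal H$. Moreover,
$$x_i^*=(-1)^ra(M/n)^r\{\omega^{(r)}(Mi_1/n)+O(M/n)\}.$$
A Riemann sum gives
$$N^{-1}\|x^*\|^2\sim a^2(M/n)^{2r}\int_0^1(\omega^{(r)})^2\sim aLn^{-r}\int_0^1(\omega^{(r)})^2\asymp\sqrt{\rho_N}.$$

By (a), $|w^*|_\infty\le\hat\lambda/2$. Lemma 5 at $\hat\lambda$ therefore gives $s=z+B'(w+w^*)$ with $|w+w^*|_\infty\le\hat\lambda$. By (11),
$$\|\hat x_{\hat\lambda}\|^2\le\|z\|^2\le CK\log^2N.$$
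This proves (b). The lower bound in (c) follows by the triangle inequality.

**Upper bound in (c).** Let $x^*\in\mathcal T$, and put $K_1=N^{d/(r+d)}$ and $\lambda_1=n^{r^2/(r+d)}$. Comparing exponents shows that
$$K\le K_1,\qquad K_1\log^2N=o(\sqrt{NK}),\qquad \delta(CK_1)=o(K). \tag{13}$$
For the last relation, $K_1^{1/2}$ is smaller than $K$ by a power of $N$. If $d\ge2r$, then $(NK_1)^{1/4}$ is smaller than $N^{1/2}\le K$ by a power of $N$.

We have $D_{\lambda_1}=K_1$ and, by (3), $J_{A\lambda_1}\le CK_1$. Theorem 1(c) gives $-\ell(\hat\lambda)\le CK_1$. Parts (a) and (b) of that theorem, with (3), then give
$$D_{\hat\lambda}+J_{\hat\lambda}\le CK_1. \tag{14}$$
We show that $\|\hat x_{\hat\lambda}-x^*\|^2\le C\sqrt{NK}=CN\sqrt{\rho_N}$ in each of three cases.

- If $\hat\lambda\le2A^2\lambda_N$, take $g=x^*$ in (12) and use $\lambda_N|Bx^*|_1\le dL\sqrt{NK}$.

- If $\hat\lambda=\infty$, the squared error is $2J_\infty+\|(I-P)\varepsilon\|^2\le CK_1$.

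- Otherwise put $\bar\lambda=\hat\lambda/A$. Apply Theorem 1(b) at $\hat\lambda$ and Theorem 1(c) at $\bar\lambda/(2A)\ge\lambda_N$. By (13) and (14),
$$J_{\bar\lambda}-o(K)\le-\ell(\hat\lambda)\le-\ell\{\bar\lambda/(2A)\}\le J_{\bar\lambda/2}+CK .$$
Let $g$ attain $J_{\bar\lambda}$ and put $\mathcal E=\sum_GH(\bar\lambda\|B_Gg\|)$. Since $H(u/2)\le H(u)/2$, we have $J_{\bar\lambda/2}\le J_{\bar\lambda}-\mathcal E/2$. Hence $\mathcal E\le CK$. The inequality $u\le2H(u)+\sqrt{2H(u)}$ and Cauchy–Schwarz now give
$$\hat\lambda|Bg|_1\le A(2\mathcal E+\sqrt{2dN\mathcal E})\le C\sqrt{NK}.$$
Also $\|x^*-g\|^2\le2J_{\bar\lambda}\le CK_1$, so (12) gives the claim.

It remains to control the exceptional event. Comparing $\hat x_\lambda$ with $(I-P)s$ in (1) gives $\|\hat x_\lambda-s\|\le\|Ps\|$. Thus $\|\hat x_{\hat\lambda}-x^*\|\le\|Px^*\|+2\|\varepsilon\|$ always, and $\|Px^*\|\le CN$ on $\mathcal T$ by Lemma 1. By Cauchy–Schwarz, an event of probability $CN^{-4}$ contributes at most $C$ to the expected squared error. $\square$

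## D Proofs for individual signals

**Proof of Theorem 3:** Let $\Gamma=\sqrt{12\log N}$. With high probability, $|\sum_{i\in I}\varepsilon_i|\le\Gamma\sqrt{|I|}$ for all intervals $I$. Write $\hat x=\hat x_{\hat\lambda}$. When $\hat\lambda$ is finite, the optimality conditions give
$$\sum_{i=a}^b(\hat x_i-s_i)=\hat w_b-\hat w_{a-1}. \tag{15}$$
Here $\hat w_0=\hat w_N=0$, $|\hat w_j|\le\hat\lambda$, and $\hat w_j=\hat\lambda\operatorname{sign}(\hat x_{j+1}-\hat x_j)$ at each jump of $\hat x$.

(a) Theorem 1(c) at $\lambda=\sqrt N$ gives $-\ell(\hat\lambda)\le C\sqrt N$. By the other two parts of that theorem, $\hat\lambda\ge c\sqrt N$ and $J_{\hat\lambda}\le C\sqrt N$.

Let $x^*$ have a jump of size $b\neq0$ at the edge $j_0$, and put $t=\min(1,|b|/4)$. For an integer $1\le k\le cN$, take
$$w_j=t\operatorname{sign}(b)\,(1-|j-j_0|/k)_+ .$$
For small $c$, this tent meets neither another jump nor the boundary. Formula (2) gives $J_k\ge k(t|b|-2t^2)\ge kt|b|/2$. Since $J$ is nondecreasing, $\hat\lambda\le C\sqrt N$.

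The error bound follows from a pointwise argument of the kind used by Zhang (2019) and Chatterjee (2024). Let $i$ lie in a maximal interval $I^*$ on which $x^*$ is constant. Let $n_i$ be one plus its distance to the nearer end of $I^*$. Let $I\subset I^*$ be the largest interval containing $i$ on which $\hat x\ge\hat x_i$. Each end of $I$ contributes at most $\hat\lambda$ to (15). It contributes exactly $-\hat\lambda$ unless it is the corresponding end of $I^*$. If $I$ and $I^*$ share $j$ ends, then
$$|I|(\hat x_i-x_i^*)\le\Gamma\sqrt{|I|}+2(j-1)\hat\lambda .$$
Considering $j=0,1,2$, and arguing symmetrically from below, we obtain
$$|\hat x_i-x_i^*|\le\frac{\Gamma^2}{8\hat\lambda}+\frac{\Gamma}{\sqrt{n_i}}+\frac{2\hat\lambda}{|I^*|}.$$
Since $|I^*|\ge cN$ and $\hat\lambda\asymp\sqrt N$, the squares sum to at most $C\log^2N$.

(b) Theorem 2(a) gives $\hat\lambda\ge cN^{2/3}$. Let $k$ be the length of the first constant piece of $\hat x$, and let $k_0=\lceil N^{5/6}\rceil$. On the first $k_0$ sites, $x^*$ is monotone with increments of size at least $c/N$. If $k\ge k_0$, then
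$$\|\hat x-x^*\|^2\ge ck_0^3/N^2\ge c\sqrt N.$$
If $k<k_0$, then $\hat\lambda$ is finite and $|\hat w_k|=\hat\lambda$. By (15) and Cauchy–Schwarz,
$$\|\hat x-x^*\|\ge\hat\lambda/\sqrt k-\Gamma\ge cN^{1/4}.\qquad\square$$

**Proof of Proposition 1:** Let $Q(\theta)$ be the criterion in (4), and let $\phi(y;v)$ be the $\mathrm N(0,v)$ density. With $\xi$ standard exponential,
$$g(y;\theta)=\mathrm E\,\phi(y;2+2\theta\xi).$$

Fix $\Theta<\infty$. We first check that each partial derivative of $\log g$ is bounded by a polynomial in $|y|$, uniformly for $0\le\theta\le\Theta$. Under the expectation, $\partial_\theta$ acts as $\xi\,\partial_y^2$. For $v\ge2$, $|\partial_y^k\phi(y;v)|\le C_k(1+|y|)^k\phi(y;v)$. Also $g(y;\theta)\ge c_\Theta e^{-y^2/4}$. Splitting the expectation at $\xi=1+y^2$ therefore gives
$$\mathrm E\{\xi^k\phi(y;2+2\theta\xi)\}\le C_{k,\Theta}(1+y^2)^kg(y;\theta),$$
and the claim follows.

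Since $|Bx^*|_1$ is bounded, replacing $Bs$ by $B\varepsilon$ changes $Q$, $Q'$ and $Q''$ by $O_P(1)$, uniformly on $[0,\Theta]$. The sequence $B\varepsilon$ is stationary and one-dependent, with $\mathrm N(0,2)$ marginals. By the law of large numbers and the derivative bounds, $Q/N$ and $Q''/N$ converge uniformly in probability to $\bar Q$ and $\bar Q''$, where
$$\bar Q(\theta)=\int\phi(y;2)\log g(y;\theta)\,dy.$$

By Jensen's inequality, $\bar Q$ has its unique maximum at zero. The bound $g(y;\theta)\le1/(2\sqrt\theta)$ excludes maximizers above a sufficiently large fixed $\Theta$, with probability tending to one. Hence $\tilde\theta\to0$ in probability.

At $\theta=0$ the score is $(y^2-2)/4$, and $\bar Q''(0)=-1/2$. The squared entries of $B\varepsilon$ have variance $8$ and lag-one covariance $2$. The central limit theorem for one-dependent sequences gives
$$Q'(0)/\sqrt N\ \Rightarrow\ \mathrm N(0,3/4).$$
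With probability tending to one, $Q$ is strictly concave on a fixed neighborhood of zero that contains $\tilde\theta$. On that event, $\tilde\theta=0$ exactly when $Q'(0)\le0$, and
$$\tilde\theta=\{2+o_P(1)\}\max\{Q'(0),0\}/N .$$
Both limits follow. When $\tilde\theta=0$ the estimate is constant, so its mean squared error is at least $N^{-1}\|Px^*\|^2$. This tends to $\int_0^1(f-\int_0^1f)^2$. $\square$

## References

Agapiou, S. and Savva, A. (2022). Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors. arXiv:2209.06045.

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *Journal of the Royal Statistical Society, Series B* **36**, 99–102.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis* **163**, 1–28.

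Bobkov, S. G. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory* **57**, 4940–4954.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *The Annals of Statistics* **43**, 1986–2018.

Chatterjee, S. (2024). Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula. arXiv:2410.03041.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *The Annals of Mathematical Statistics* **25**, 573–578.

De Bortoli, V., Durmus, A., Vidal, A. F., and Pereyra, M. (2020). Maximum likelihood estimation of regularisation parameters in high-dimensional inverse problems: an empirical Bayesian approach. Part II: Theoretical analysis. arXiv:2008.05793.

Guntuboyina, A., Lieu, D., Chatterjee, S., and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *The Annals of Statistics* **48**, 205–229.

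Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* **56**, 13–20.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. arXiv:1603.09388.

Lassas, M. and Siltanen, S. (2004). Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* **20**, 1537–1563.

Lin, K., Sharpnack, J., Rinaldo, A., and Tibshirani, R. J. (2017). A sharp error analysis for the fused lasso, with application to approximate changepoint screening. *Advances in Neural Information Processing Systems* **30**.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *The Annals of Statistics* **25**, 387–413.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34**, 335–343.

Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *The Annals of Statistics* **45**, 833–865.

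Rudin, L., Osher, S., and Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. *Physica D* **60**, 259–268.

Sadhanala, V., Wang, Y.-X., Hu, A. J., and Tibshirani, R. J. (2021). Multivariate trend filtering for lattice data. arXiv:2112.14758.

Sardy, S. and Tseng, P. (2004). On the statistical analysis of smoothing by maximizing dirty Markov random field posterior distributions. *Journal of the American Statistical Association* **99**, 191–204.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* **10**, 1040–1053.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6**, 587–600.

Vidal, A. F., De Bortoli, V., Pereyra, M., and Durmus, A. (2020). Maximum likelihood estimation of regularisation parameters in high-dimensional inverse problems: an empirical Bayesian approach. Part I: Methodology and experiments. arXiv:1911.11709.

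Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *The Annals of Statistics* **13**, 1378–1402.

Wang, Y.-X., Sharpnack, J., Smola, A. J., and Tibshirani, R. J. (2016). Trend filtering on graphs. *Journal of Machine Learning Research* **17**(105), 1–41.

Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv preprint.
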